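# Functions of a sum in tensor formats with overlapping cores

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all analytic functions $H$ for which $H(x_1+\dots+x_d)$ is given exactly, on some open set, by a finite tensor network whose cores are analytic functions of at most $s<d$ variables each. They are the linear combinations of $x^m e^{p(x)}(\partial^\beta\theta)(Q(x))$, where $\theta$ is a Riemann theta function and $p,Q$ are polynomials with $\deg p\le s$, $\deg Q\le s/2$. The proof rests on an extension of Weierstrass's theorem on algebraic addition formulae to every order $s$. As an application, all polynomial identities between analytic ridge functions, in any number of directions, are reduced to identities between functions algebraic over an explicit field built from exponentials and theta functions.

## 1. Introduction

In this paper we find all analytic functions of a sum that have an exact tensor decomposition with analytic cores, when the cores may share variables. The functional tensor train (FTT) decomposition of Oseledets [1] is

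$$f(x_1,\dots,x_d)=G_1(x_1)G_2(x_2)\cdots G_d(x_d),\tag{1}$$

where $G_k$ is an $r_{k-1}\times r_k$ matrix and $r_0=r_d=1$. In [1] the cores are written down for *Hankel functions* $f=H(x_1+\dots+x_d)$ such that $H(x+y)$ has finite separation rank. By Levi-Civita's theorem [2] (see also [3, Lemma 3.3]), an analytic $H$ with this property is an exponential polynomial. Further exact formulae therefore need a larger format.

Take any finite tensor network with finite bond dimensions. Let each core depend on at most $s$ variables, and let a variable enter any number of cores. Summation over the bond indices gives

$$f(x_1,\dots,x_d)=\sum_{\alpha=1}^r\ \prod_{|I|\le s}g_{\alpha,I}\big((x_i)_{i\in I}\big).\tag{2}$$

We call (2) a *decomposition of order $s$*. Order $1$ gives the same functions as (1), and order $d$ is no restriction. Throughout, $s\ge1$.

The answer involves the Riemann theta function

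$$\theta(z)=\sum_{n\in\mathbb Z^g}\exp(\pi i\,n^{\top}\tau n+2\pi i\,n^{\top}z),\qquad z\in\mathbb C^g,$$

where $\tau$ is symmetric and $\operatorname{Im}\tau>0$. For $g=0$ put $\theta=1$. Let $\mathcal T_s$ be the linear span of all functions

$$x^m e^{p(x)}(\partial^\beta\theta)(Q(x)),\qquad \deg p\le s,\quad 2\deg Q\le s.\tag{3}$$

Here $g,\tau$, the integer $m\ge 0$ and the multi-index $\beta$ are arbitrary, and $p:\mathbb C\to\mathbb C$, $Q:\mathbb C\to\mathbb C^g$ are polynomials. Our main result, Theorem 3, is that **for $d>s$ an analytic Hankel function has a decomposition of order $s$ with analytic factors on some open set if and only if $H\in\mathcal T_s$.**

To prove it we solve a wider problem, in which sums of products are replaced by arbitrary algebraic functions. Let $\mathcal N_s$ be the field generated over $\mathbb C$ by all functions

$$x,\quad e^{p},\quad \frac{\partial_j\theta(w+P)}{\theta(w+P)},\quad \frac{\theta(w'+P)}{\theta(w+P)}\qquad(\deg p,\ \deg P\le s),\tag{4}$$

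$$\frac{\theta(w+P+Q)}{\theta(w+P)\,\theta(w+Q)}\qquad(\deg P+\deg Q\le s),\tag{5}$$

where $p,P,Q$ are polynomials in $x$ vanishing at $0$, $w,w'\in\mathbb C^g$ and $\theta(w)\ne0$. Theorem 2 concerns meromorphic germs at the origin. It says that **$H(x_0+\dots+x_s)$ is an algebraic function of germs that each omit a variable if and only if $H$ is algebraic over $\mathcal N_s$.**

For $s=1$ this is a form of the classical theory of algebraic addition theorems of Weierstrass and Painlevé [4]. The closest work beyond that concerns the equation

$$f(x+y)g(x-y)=\sum_{\alpha=1}^r a_\alpha(x)b_\alpha(y),\tag{6}$$

which leads to a special decomposition of order $2$. It was studied by Rochberg and Rubel [5], Bonk [6] and Bykovskii [7]. Illarionov [8] found its entire solutions for $r=3$, and multilinear variants with few terms are solved in [8, 9]. Our results allow any number of terms and any order. In Section 5 they are applied to identities involving any number of linear forms.

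Several ideas are borrowed. Horizontal Kähler differentials come from Ax [10], and the differencing argument goes back to Fréchet. The view of theta functions as quadratic objects is that of the theorem of the cube [11]. The description of closed forms by commutative algebraic groups is classical [12].

## 2. Explicit decompositions

Functions of the form (2) make up a ring, so the factors of (3) can be treated separately. A power of $x_1+\dots+x_d$ has order $1$. If $\deg p\le s$, then $p(x_1+\dots+x_d)$ is a sum of monomials in at most $s$ variables each. Its exponential is then a single term of (2).

For the theta factor, take $z_1,\dots,z_M\in\mathbb C^g$ and consider

$$\theta(z_1+\dots+z_M)\prod_{a<b}\theta(z_a-z_b).$$

Since $\theta$ is even, the factors containing a given $z_a$ are $M$ translates of $\theta(z_a)$ whose shifts add up to zero. As a function of $z_a$, the product thus has the same multipliers as $\theta^M$. Entire functions with these multipliers form a space of dimension $M^g$. If $\theta_1,\theta_2,\dots$ is a basis of it, there is a constant tensor $C$ with

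$$\theta(z_1+\dots+z_M)=\prod_{a<b}\frac1{\theta(z_a-z_b)}\sum_{i_1,\dots,i_M}C(i_1,\dots,i_M)\,\theta_{i_1}(z_1)\cdots\theta_{i_M}(z_M).\tag{7}$$

This is an analogue of the Frobenius–Stickelberger formula. Every factor on the right involves at most two of the $z_a$. Differentiation in $z_1$ gives a formula of the same kind for $\partial^\beta\theta$.

Now expand $Q(x_1+\dots+x_d)-Q(0)$ into monomials. Take these as the $z_a$, after adding generic constants with sum $Q(0)$. No denominator in (7) then vanishes identically, and two monomials contain at most $2\deg Q\le s$ variables. We have proved the following.

**Theorem 1.** *If $H\in\mathcal T_s$, then for every $d$ the function $H(x_1+\dots+x_d)$ has a decomposition of order $s$ with meromorphic factors on $\mathbb C^d$.*

## 3. Algebraic addition theorems of order $s$

Let $\mathcal M_n$ be the field of meromorphic germs at $0\in\mathbb C^n$, and put $\mathcal M=\mathcal M_1$. Write $\mathbb M=\mathcal M_{s+1}$, with variables $x_0,\dots,x_s$. Let $\mathbb M_i$ be the subfield of germs independent of $x_i$. The ring generated by all $\mathbb M_i$ is denoted by $\mathcal R$, and its field of fractions by $\mathcal C$. Put

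$$x_I=\sum_{i\in I}x_i,\qquad \sigma=x_0+\dots+x_s,\qquad \mathcal W_s=\{f\in\mathcal M:\ f(\sigma)\text{ is algebraic over }\mathcal C\}.$$

The field $\mathcal W_s$ is algebraically closed in $\mathcal M$ and is stable under differentiation and dilations. Our task is to compute it.

### 3.1. Kähler forms

For a field $K\supset\mathbb C$, let $\Omega_K$ be its space of Kähler differentials over $\mathbb C$. These detect only algebraic relations: $\mathrm df_1,\dots,\mathrm df_n$ are linearly independent exactly when $f_1,\dots,f_n$ are algebraically independent. For example, $\mathrm d(e^x)\neq e^x\mathrm dx$.

For $K\subset K'$ the map $K'\otimes_K\Omega_K\to\Omega_{K'}$ is injective. Hence a linear dependence between forms built from meromorphic functions on a connected open set holds at every point once it holds at one.

Partial derivatives act on forms by $D_i(f\,\mathrm dg)=\partial_if\,\mathrm dg+f\,\mathrm d(\partial_ig)$. This action extends to exterior powers and commutes with $\mathrm d$. A form is *horizontal* if all $D_i$ annihilate it. It is *regular* if it can be written $\sum f_j\mathrm dg_j$ with holomorphic germs. A form in one variable has *weight $k$* if $\omega(2x)=2^k\omega(x)$.

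**Lemma 1.**

1. *Horizontal forms that are independent over $\mathbb C$ are independent over $\mathcal M_n$.*
2. *Let $K_0\subset\mathcal M_n$ be the common kernel of some derivations, and let $E$ be a subfield stable under them. Then $E$ and $K_0$ are linearly disjoint over $E\cap K_0$.*
3. *An identity between regular forms survives any holomorphic substitution.*

*Proof.* For part 1, take a shortest relation, make one coefficient equal to $1$ and differentiate. All coefficients must be constant. For part 2, do the same with a relation over $E$ between elements of $K_0$.

For part 3, let $\sum f_j\mathrm dg_j=0$. This form vanishes on the smooth locus of $Z=\operatorname{Spec}\mathbb C[f_j,g_j]$, hence on a resolution of $Z$. Every irreducible subvariety $Z'\subset Z$ is dominated by a subvariety of the resolution, so the form vanishes in $\Omega_{\mathbb C(Z')}$. A substitution factors through one of the fields $\mathbb C(Z')$. ∎

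### 3.2. From functions to forms

**Lemma 2.** *The space $\mathcal M\,\mathrm d\mathcal W_s$ is spanned over $\mathcal M$ by a complex vector space $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_s$ of horizontal forms, where $\mathcal H_k$ has weight $k$ and*

$$\mathrm d\mathcal H_k\subset\sum_{a+b=k}\mathcal H_a\wedge\mathcal H_b.\tag{8}$$

*Proof.* Let $\mathcal H$ consist of the regular horizontal forms $\omega\in\mathcal M\,\mathrm d\mathcal W_s$ such that

$$\sum_{I\subset\{0,\dots,s\}}(-1)^{|I|}\omega(x_I)=0.\tag{9}$$

Fix $f\in\mathcal W_s$ and put $K=\mathbb C(f,f',\dots)$. The first three steps show that $\mathrm df\in\mathcal M\mathcal H$.

*Step 1: $K$ has finite transcendence degree.* We have $\mathrm df(\sigma)=\alpha_0+\dots+\alpha_s$ with $\alpha_i\in\mathbb M\,\mathrm d\mathbb M_i$. Each of these spaces is stable under all $D_j$. On the $i$-th space $D_i$ differentiates only the coefficients. So every element of it is annihilated by a monic operator in $D_i$ with coefficients in $\mathbb M$.

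Annihilate $\alpha_0$ in this way, then the image of $\alpha_1$, and so on. The product of the operators has a single term of highest order. Applied to $\mathrm df(\sigma)$, it gives a nontrivial linear relation between the $\mathrm df^{(j)}(\sigma)$. Thus $f$ satisfies an algebraic differential equation.

*Step 2: removal of the auxiliary functions.* Let a holomorphic germ $F$ be algebraic over $\mathcal C$. Call a *trace* of $F$ any partial derivative of $F$ with at least one variable set to zero. We claim that $F$ is algebraic over the field generated by its traces.

Suppose $F$ is algebraic over $\mathbb M_i(S)$, where the finite set $S$ consists of traces and of holomorphic germs omitting some $x_j$ with $j>i$. This holds for $i=0$. Let $k\subset\mathbb M_i$ be generated by the Taylor coefficients in $x_i$ of $F$ and of the elements of $S$. The fields $k((x_i))$ and $\mathbb M_i$ are linearly disjoint over $k$, so $F$ is algebraic over $k(S)$. All generators of $k(S)$ are multiples of traces or omit some $x_j$ with $j>i$. Induction on $i$ proves the claim.

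*Step 3: construction of the forms.* Let $n=\operatorname{trdeg}K$. The forms $\mathrm df,\dots,\mathrm df^{(n-1)}$ are a basis of $\Omega_K$. Horizontality of a combination of them is a linear system of ordinary differential equations for its coefficients. On a small half-disc $U=\{|x|<\rho,\ \operatorname{Re}x>0\}$ neither $f$ nor this system has singularities. We obtain a horizontal basis $\omega_1,\dots,\omega_n$, regular on $U$.

Let $\omega$ be one of these forms and let $a\in U$. By Step 2, $f(a+\sigma)$ is algebraic over the field generated by the $f^{(j)}(a+x_I)$ with $I$ a proper subset. So are its derivatives. Hence $\omega(a+\sigma)$ is a combination of the $\omega_b(a+x_I)$ with $I$ proper. By Lemma 1 the coefficients can be taken constant.

Apply $\prod_i(1-r_i)$, where $r_i$ is the substitution $x_i=0$. This annihilates every $\omega_b(a+x_I)$, so $\omega(a+x)$ satisfies (9).

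In that identity substitute a small constant $\varepsilon>0$ for $x_1,\dots,x_s$. Terms without $x_0$ vanish, and continuation in $U$ gives

$$\omega(x)=\sum_{j=1}^s(-1)^{j+1}\binom sj\omega(x+j\varepsilon).$$

The right side is regular at $0$, is horizontal and satisfies (9). So each $\omega_b$ extends to an element of $\mathcal H$, and $\mathrm df\in\mathcal M\mathcal H$.

*Step 4: weights.* Let $\omega\in\mathcal H$. Put $x_0=mx$ and $x_1=\dots=x_s=x$ in (9). We see that the sequence $m\mapsto\omega(mx)\in\mathcal H$ has constant $s$-th differences. It vanishes at $m=0$, so $\omega(mx)=\sum_{k=1}^s m^k\omega^{(k)}$ with $\omega^{(k)}\in\mathcal H$. Replacing $x$ by $2x$ shows that $\omega^{(k)}$ has weight $k$.

Finally, write $\omega=\sum c_a\mathrm df_a$ with algebraically independent $f_a\in\mathcal W_s$. By (9), $\omega(\sigma)\in\Omega_{\mathcal C}$. The independent forms $\mathrm df_a(\sigma)$ are defined over the algebraic closure of $\mathcal C$ in $\mathbb M$. Hence so are the coefficients $c_a(\sigma)$, that is, $c_a\in\mathcal W_s$. Therefore $\mathrm d\omega\in\mathcal M\cdot\bigwedge^2\mathcal H$. Being horizontal, it lies in $\bigwedge^2\mathcal H$. Comparison of weights gives (8). ∎

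### 3.3. Forms attached to theta functions

We use the standard theory of abelian varieties [13]. Let $A=W/\Lambda$ be a complex abelian variety, possibly a point. By the Appell–Humbert theorem, each line bundle $L$ on $A$ is uniquely the quotient of $W\times\mathbb C$ by an action

$$(z,t)\mapsto\big(z+\lambda,\ \chi(\lambda)e^{\pi h(z,\lambda)+\pi h(\lambda,\lambda)/2}\,t\big).$$

Here $h$ is Hermitian and linear in its first argument, $\operatorname{Im}h$ is integral on $\Lambda$, and $\chi$ is a semicharacter. This description respects tensor products and pull-backs by homomorphisms.

The universal vector extension of $A$ is $A^\natural=(W\oplus\overline W)/\Lambda$, with coordinates $(z,u)$ and with $\Lambda$ embedded diagonally. It is a commutative algebraic group, functorial in $A$, and a Zariski locally trivial affine bundle over $A$. Its regular functions are constant [14]. Periods identify its invariant $1$-forms with $H^1(A,\mathbb C)$.

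If $\vartheta$ is a nonzero meromorphic section of $L$, the functions

$$\partial_v\log\vartheta(z)-\pi h(v,u),\qquad v\in W,\tag{10}$$

are $\Lambda$-periodic and affine in $u$, hence rational on $A^\natural$. It follows that

$$\kappa_L=\mathrm dt/t-\pi h(\mathrm dz,u)$$

is a regular algebraic form on the $\mathbb C^*$-bundle of $L$ over $A^\natural$. Its differential is an invariant form on $A^\natural$ representing a fixed nonzero multiple of $c_1(L)$.

Algebraic forms will always be pulled back along germs as Kähler forms: we write them as $\sum f\,\mathrm dg$ with regular algebraic functions and substitute.

A *frame* consists of $A$, a polynomial $P(x)=\sum_{k\ge1}x^kv_k$ with values in $W$, line bundles $L_1,\dots,L_r$ with forms $h_1,\dots,h_r$, and scalar polynomials $p_1,\dots,p_r$ vanishing at $0$. Its variety $X$ is the product of $\mathbb C$ with the fibre product of the $r$ $\mathbb C^*$-bundles over $A^\natural$. Its curve is

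$$\gamma(x)=\big(x;\ P(x),0;\ e^{p_1(x)},\dots,e^{p_r(x)}\big).$$

The *basic forms* are $\mathrm dx$, a basis of the invariant forms $\eta$ on $A^\natural$, and the $\kappa_{L_i}$. They trivialize the cotangent bundle of $X$. The curve $\gamma$ is a trajectory of the regular vector field $\xi$ given by

$$\mathrm dx(\xi)=1,\qquad(\mathrm dz,\mathrm du)(\xi)=(P'(x),0),\qquad\kappa_{L_i}(\xi)=p_i'(x).$$

Let $A_k=W_k/\Lambda_k$ be the smallest abelian subvariety with $v_k\in W_k$. We say that the frame has *degree at most $s$* if

$$\deg P\le s,\qquad\deg p_i\le s,\qquad h_i(W_k,W_l)=0\ \text{ for }k+l>s.\tag{11}$$

Let $\mathcal A(X)\subset\Omega_{\mathcal M}$ be the $\mathbb C[x]$-span of the pull-backs of the basic forms by $\gamma$. Finitely many frames can be combined into one over the product of their abelian varieties, and this preserves (11). So the union $\mathcal A$ of all $\mathcal A(X)$ is a $\mathbb C[x]$-module.

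For a holomorphic germ $Z:(\mathbb C^n,0)\to(W,0)$, let $\eta[Z]$ and $\kappa_L[Z]$ be the pull-backs along $(Z,0)$ and $(Z,0;1)$. The form $\eta[Z]$ is additive in $Z$. By the theorem of the cube, the third difference of $L$ on $A^3$ has $h=0$ and $\chi=1$. Hence

$$b_L[Z,Z']=\kappa_L[Z+Z']-\kappa_L[Z]-\kappa_L[Z']$$

is additive in each argument. Consequently $a_L[Z]=\frac12(\kappa_L[Z]-\kappa_L[-Z])$ is additive, and

$$\kappa_L[Z]=a_L[Z]+\tfrac12b_L[Z,Z],\qquad\gamma^*\kappa_{L_i}=\kappa_{L_i}[P]+\mathrm d\log e^{p_i}.\tag{12}$$

Here $\mathrm d\log f$ means $\mathrm df/f$. The form $2a_L$ belongs to $L\otimes[-1]^*L^{-1}$, whose Hermitian form is zero. The form $b_L$ belongs to the bundle

$$\widetilde L=(\mathrm{pr}_1+\mathrm{pr}_2)^*L\otimes\mathrm{pr}_1^*L^{-1}\otimes\mathrm{pr}_2^*L^{-1}$$

on $A\times A$, whose Hermitian form is $h(z_1,z_2')+h(z_2,z_1')$. By (12), $\mathcal A$ is generated over $\mathbb C[x]$ by the *elementary forms*

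$$\mathrm dx,\quad\mathrm d\log e^{cx^k},\quad\eta[x^kv],\quad a_L[x^kv],\quad b_L[x^kv,x^lv'].\tag{13}$$

Their weights are $1,k,k,k,k+l$.

**Lemma 3.** *The module $\mathcal A$ is the direct sum of its weight spaces. An element of weight $k$ is a $\mathbb C[x]$-combination of elementary forms of weight at most $k$, and lies in $\mathcal A(X)$ for a frame of degree at most $k$. If a frame has degree at most $s$, then $\omega(\sigma)\in\Omega_{\mathcal C}$ for all $\omega\in\mathcal A(X)$.*

*Proof.* Multiplication by $x$ raises the weight by one. The bundles just described place each form (13) in a frame whose degree does not exceed its weight. This gives the first two statements.

For the last, expand $P(\sigma)$ and $p_i(\sigma)$ into monomials and use (12) and additivity. Every resulting term involves at most $s$ variables, except possibly $b_{L_i}[Z,Z']$ for monomials of degrees $k,l$ with $k+l>s$. Such a term is zero, because by (11) the bundle $\widetilde L_i$ has trivial Appell–Humbert data on $A_k\times A_l$. ∎

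Call a frame *minimal* if $X$ has no nonempty proper $\xi$-invariant Zariski closed subset. Then $\gamma$ is Zariski dense, and we regard $\mathbb C(X)$ as a subfield of $\mathcal M$.

**Lemma 4.** *Every frame can be replaced by a minimal one with the same module $\mathcal A(X)$, preserving (11).*

*Proof.* Replace $A$ by $\sum_kA_k$. We first show that the curve is then dense in $Y=\mathbb C\times A^\natural$.

For each invariant $\eta$ there is a polynomial $q$ with $q'=\eta(\xi)$, and $\gamma^*\eta-\mathrm dq$ is horizontal. If the curve is not dense, the pull-backs of the basic forms of $Y$ are dependent over $\mathcal M$. By Lemma 1, some $\eta\ne0$ then pulls back to the differential of a polynomial. Separating weights gives $\eta[x^kv_k]=c_k\,\mathrm d(x^k)$.

Let $G_k\subset A^\natural\times\mathbb C$ be the Zariski closure of the one-parameter subgroup $y\mapsto(yv_k,0;y)$. The form $\eta-c_k\mathrm dy$ vanishes on $G_k$. This algebraic group maps onto $A_k$, so its periods have finite index in $\Lambda_k$. Thus $\eta$ has zero periods on $\sum\Lambda_k$, which has finite index in $\Lambda$. This forces $\eta=0$, a contradiction.

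All trajectories in $Y$ are translates of this dense one. So $Y$ has no nonempty proper invariant closed subset.

Suppose $X$ has such a subset. It must dominate $Y$. Choose nonzero meromorphic sections $\vartheta_i$ of $L_i$ and put $e_i=t_i/\vartheta_i$, so that $\xi e_i/e_i\in\mathbb C(Y)$. The subset defines a nonzero proper $\xi$-stable ideal of $\mathbb C(Y)[e_1^{\pm1},\dots,e_r^{\pm1}]$. Take a nonzero element with the fewest monomials, and normalize one of its terms to $1$. Its derivative is shorter, hence zero. Therefore $\xi(ae^n)=0$ for some $a\in\mathbb C(Y)^*$ and some nonzero $n\in\mathbb Z^r$.

After a change of the pairs $(L_i,p_i)$ by $GL_r(\mathbb Z)$, assume $n=(0,\dots,0,N)$. Then $S=\vartheta_r^N/a$ is a rational section of $L_r^N$ over $Y$, and $t_r^N/S$ is constant on trajectories. The divisor of $S$ is thus invariant, hence empty. So $N\gamma^*\kappa_{L_r}$ is the pull-back of the regular form $S^*\kappa_{L_r^N}$ on $Y$. Since $\mathcal O(Y)=\mathbb C[x]$, this form is a $\mathbb C[x]$-combination of $\mathrm dx$ and the $\eta$. We can delete $L_r$ and repeat. ∎

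### 3.4. Integration of forms

**Lemma 5.** *A closed form $\omega\in\Omega_{\mathcal M}$ of weight $k\ge1$ belongs to $\mathcal A$.*

*Proof.* Regard $\omega$ as a closed rational form on a smooth projective variety $V$ with $\mathbb C(V)\subset\mathcal M$. Its residue divisor is homologous to zero. It can therefore be written $\sum c_iE_i$, where the $E_i$ are integral divisors with $\mathcal O(E_i)\in\operatorname{Pic}^0V$. These bundles come from bundles $L_i$ with $h_i=0$ on the Albanese variety $A$.

Lift $V\to A$ rationally to $A^\natural$, and choose sections with divisors $E_i$. This gives a rational map from $V$ to the fibre product $G_0$ of the $\mathbb C^*$-bundles over $A^\natural$. As all $h_i=0$, $G_0$ is a commutative algebraic group and the $\kappa_{L_i}$ are invariant.

Subtracting the pull-back of $\sum c_i\kappa_{L_i}$ removes the residues of $\omega$. The class of the remainder comes from $H^1(V,\mathbb C)=H^1(A,\mathbb C)$, and is removed by an invariant form on $A^\natural$. What is left is the differential of a rational function. Thus $\omega=\varphi^*\eta$, where $\eta$ is invariant on $G=G_0\times\mathbb C$ and $\varphi\in G(\mathcal M)$.

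Let $G'$ be the largest connected algebraic subgroup on which $\eta$ vanishes. The germ $\varphi(2x)-2^k\varphi(x)$ pulls $\eta$ back to zero. So $\eta$ vanishes on its Zariski closure $Z$, and on the subgroup generated by $Z-Z$. Hence this germ is constant modulo $G'$.

The logarithmic derivative $\psi$ of $\varphi$ in $G/G'$ then satisfies $2\psi(2x)=2^k\psi(x)$. Its Laurent series contains only the power $x^{k-1}$. So $\varphi$ agrees modulo $G'$ with a translate of $\exp_G(x^kv)$, and $\omega=\exp_G(x^kv)^*\eta$. The curve $\exp_G(x^kv)$ is the sum of the curve of a frame and a curve in the vector subgroup $\overline W\times\mathbb C$. The latter contributes only a multiple of $\mathrm d(x^k)$. ∎

**Lemma 6.** *If $\omega\in\Omega_{\mathcal M}$ and $\mathrm d\omega\in\mathcal A\wedge\mathcal A$, then $\mathrm d\omega\in\mathrm d\mathcal A$.*

*Proof.* For a frame $X$, let $\mathcal B$ be the exterior algebra over $\mathbb C[x]$ on the basic forms. It is stable under $\mathrm d$ and computes $H^*(X,\mathbb C)$. For $r=0$ this holds because invariant forms compute the cohomology of $A^\natural$. Each further $\mathbb C^*$-bundle is handled by the Gysin sequence and the five lemma.

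By Lemma 4, $\mathrm d\omega=\gamma^*\beta$ for a minimal frame and some $\beta\in\mathcal B^2$. By density, $\beta$ is closed. The form $\omega$ is regular on some variety dominating $X$. That variety contains a finite étale cover of a nonempty Zariski open set $U\subset X$. On this cover $\beta$ is exact, so by transfer its class in $H^2(U,\mathbb C)$ is zero.

The kernel of $H^2(X,\mathbb C)\to H^2(U,\mathbb C)$ is spanned by divisor classes. The map $\operatorname{Pic}A\to\operatorname{Pic}X$ is onto, because $X\to A$ is Zariski locally trivial with fibre open in an affine space. Hence there are bundles $M_j$ on $A$ and constants $c_j$ such that $\beta-\sum c_j\mathrm d\kappa_{M_j}$ has class zero on $X$. It equals $\mathrm d\alpha$ with $\alpha\in\mathcal B^1$, and

$$\mathrm d\omega=\mathrm d\Big(\gamma^*\alpha+\sum c_j\kappa_{M_j}[P]\Big).\qquad∎$$

### 3.5. Description of the field $\mathcal W_s$

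We show by induction on $k$ that $\mathcal H_k\subset\mathcal A$. Let $\omega\in\mathcal H_k$. By (8) and the induction hypothesis, $\mathrm d\omega\in\mathcal A\wedge\mathcal A$. Lemma 6 gives $\omega'\in\mathcal A$ with $\mathrm d\omega'=\mathrm d\omega$, and we may replace $\omega'$ by its component of weight $k$. Then $\omega-\omega'\in\mathcal A$ by Lemma 5.

Lemmas 2–4 now give:

$$\text{every }f\in\mathcal W_s\text{ is algebraic over }\mathbb C(X)\text{ for a minimal frame of degree at most }s.\tag{14}$$

To pass to the generators (4), (5), we check that elementary forms of weight at most $s$ lie in $\Omega_{\mathcal N_s}$. Every line bundle is a quotient of two ample ones, and every ample bundle is the pull-back of a principal one under an isogeny. So we may assume that $A=\mathbb C^g/(\mathbb Z^g+\tau\mathbb Z^g)$ and that $L=L_w$ has the section $\vartheta(z)=e^{q(z)}\theta(w+z)$, with $\deg q\le2$. By the theorem of the square, $L_w=L_{w+a}\otimes L_{w+b}\otimes L_{w+a+b}^{-1}$, so we may also assume $\theta(w)\ne0$.

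By Lefschetz's embedding theorem, the local ring of $A^\natural$ at zero is generated, up to localization, by the functions (10) and the ratios

$$\theta(w+z+a)\,\theta(w+z+b)\,\theta(w+z-a-b)/\theta(w+z)^3.$$

At $(Z,0)$, with $Z$ a polynomial of degree at most $s$ vanishing at $0$, these lie in $\mathcal N_s$. Hence $\eta[Z]$ and $\kappa_L[Z]+\mathrm d\log\vartheta(Z)$ lie in $\Omega_{\mathcal N_s}$. The remaining terms of $a_L$ and $b_L$ come from

$$\vartheta(-Z)/\vartheta(Z)\qquad\text{and}\qquad\vartheta(Z+Z')/\big(\vartheta(Z)\vartheta(Z')\big).$$

For weights at most $s$ these are products of the generators (4), (5) and constants. So $\mathrm df\in\mathcal M\,\mathrm d\mathcal N_s$ for every $f\in\mathcal W_s$, and $f$ is algebraic over $\mathcal N_s$.

Conversely, each generator $f$ in (4), (5) is the restriction to $\gamma$ of a rational function, regular at $\gamma(0)$, on a frame of degree at most $s$. For the last function of (4) use the bundle $L_{w'}\otimes L_w^{-1}$. For (5) use $\widetilde L_w$ and the polynomial $(P,Q)$. By Lemma 3, $\mathrm df(\sigma)\in\mathbb M\,\Omega_{\mathcal C}$, so $f\in\mathcal W_s$. This completes the proof of the following.

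**Theorem 2.** *Let $H$ be a meromorphic germ at $0$. Then $H(x_0+\dots+x_s)$ is algebraic over the field generated by the meromorphic germs that omit at least one variable if and only if $H$ is algebraic over $\mathcal N_s$.*

## 4. Hankel functions with a decomposition of order $s$

We now assume $H(\sigma)\in\mathcal R$, so that only sums and products are allowed.

### 4.1. Absence of poles

**Lemma 7.** *Let $X$ be a minimal frame, and let $f\in\mathcal M$ be algebraic over $\mathbb C(X)$ with $f(\sigma)\in\mathcal R$. Then $f$ is integral over $\mathcal O(X)$.*

*Proof.* Take a prime divisor of $X$ with local equation $t$, and any extension $\nu$ of its valuation to $\mathbb C(X)(f)$. Normalize $\nu$ to have value group $\mathbb Z$ and put $e=\nu(t)$. As $X$ is smooth, it suffices to show $\nu(f)\ge0$. The divisor is not invariant, so $\xi t$ is a unit.

Embed this field in $\mathbb M$ by $x\mapsto\sigma$. We get a field $E$ stable under all $\partial_j$, with a discrete valuation ring $(O,\mathfrak m)$ such that

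$$\partial_jt\in O^*,\qquad t\,\partial_jO\subset\mathfrak m\qquad(j=0,\dots,s).\tag{15}$$

To see the inclusion, complete and make an unramified extension. The ring is then obtained from a $\xi$-stable ring by adjoining $\varpi=t^{1/e}$, and $t\,\xi\varpi=\varpi\,\xi t/e$.

We claim that any such valuation extends to $E\mathbb M_i$, keeping (15), with $\mathbb M_i$ inside the valuation ring. Put $k=E\cap\mathbb M_i$. If $g\in k^*$ has valuation $m$, then $y=g^et^{-m}$ is a unit and $t\,\partial_iy/y=-m\,\partial_it$. By (15), $m=0$. Thus $k\subset O$.

By Lemma 1, the ring generated by $O$ and $\mathbb M_i$ is $O\otimes_k\mathbb M_i$. Its quotient by $\mathfrak m$ is nonzero, and is reduced because the characteristic is zero. Localize at a minimal prime over $\mathfrak m$. For finitely generated subfields of $\mathbb M_i$ over $k$, this gives discrete valuation rings with the same uniformizer as $O$. The same is then true of their union. Property (15) persists by the product and quotient rules. This proves the claim.

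Adjoin $\mathbb M_0,\dots,\mathbb M_s$ in turn. The final valuation ring contains $\mathcal R$, hence $f(\sigma)$. ∎

### 4.2. Entire functions with finitely many independent translates

**Lemma 8.** *Let $W/\Lambda$ be an abelian variety and $h$ a Hermitian form with $\operatorname{Im}h$ integral on $\Lambda$. Let $\psi\ne0$ be entire, and suppose that the functions*

$$T_\lambda\psi(z)=e^{-\pi h(z,\lambda)}\psi(z+\lambda),\qquad\lambda\in\Lambda,$$

*span a finite-dimensional space. Then $h\ge0$, and $\psi$ is a finite sum of functions*

$$E(z)\,e^{q(Bz)}(\partial^\beta\theta)(Bz+w).$$

*Here $B:W\to\mathbb C^g$ is linear with kernel $\ker h$, $q$ is a quadratic form, and the $E$ are exponential polynomials.*

*Proof.* The $T_\lambda$ commute, and $T_\lambda T_\mu$ is a constant multiple of $T_{\lambda+\mu}$. So finite-dimensionality is unaffected by passing to a commensurable lattice. A joint eigenvector is a nonzero section of a line bundle with form $h$, whence $h\ge0$. By Poincaré's reducibility theorem we may assume $W=W_0\oplus W_1$ and $\Lambda=\Lambda_0\oplus\Lambda_1$, where $W_0=\ker h$ and $\operatorname{Im}h$ is unimodular on $\Lambda_1$.

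The lattice $\Lambda_0$ acts by ordinary translations. The annihilator of $\psi$ in $\mathbb C[\Lambda_0]$ has finite codimension. Let $\mathcal E$ be the space of entire functions on $W_0$ killed by this ideal. On $\mathcal E$, the maximum over any compact set is bounded by a multiple of the maximum over one fixed compact set. By Montel's theorem $\mathcal E$ is finite-dimensional. It is invariant under all translations, so it consists of exponential polynomials. Expanding $\psi$ in a basis of $\mathcal E$ reduces the lemma to the case $W=W_1$.

In that case choose coordinates with $\Lambda=\mathbb Z^g+\tau\mathbb Z^g$. Every joint eigenvector is a multiple of $e^{q(z)+c(z)}\theta(z+w)$, with $q$ fixed and $c$ linear. For an operator $Y=\partial_v+c(z)$ we have

$$T_\lambda Y=\big(Y+\pi h(v,\lambda)+c(\lambda)\big)T_\lambda.$$

Every real-linear function $W\to\mathbb C$ has the form $\pi h(v,\cdot)+c$. So if $T_1,\dots,T_{2g}$ correspond to a basis of $\Lambda$, there are such operators $Y_k$ with $T_jY_k=(Y_k+\delta_{jk})T_j$.

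We may suppose that $\psi$ lies in one generalized eigenspace, with eigenvalues $\mu_j$. Put

$$N_j=\mu_j^{-1}T_j-1,\qquad Y^{(n)}=\binom{Y_1}{n_1}\cdots\binom{Y_{2g}}{n_{2g}}.$$

For an eigenvector $\varphi$ with these eigenvalues, $N^mY^{(n)}\varphi=Y^{(n-m)}\varphi$, understood as zero unless $m\le n$.

Suppose $N^n\psi=0$ for $|n|>k$. Then each $N^n\psi$ with $|n|=k$ is an eigenvector or zero, and $\psi-\sum_{|n|=k}Y^{(n)}N^n\psi$ is killed by all $N^m$ with $|m|=k$. By induction on $k$, $\psi$ is obtained from eigenvectors by differential operators with polynomial coefficients. ∎

### 4.3. The classification

Let $H(\sigma)\in\mathcal R$. By (14), $H$ is algebraic over $\mathbb C(X)$ for a minimal frame of degree at most $s$. The ring $\mathcal R$ is stable under differentiation, so Lemma 7 applies to all derivatives of $H$. They lie in the finite extension $\mathbb C(X)(H)$. Therefore

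$$X'=\operatorname{Spec}_X\mathcal O_X[H,H',H'',\dots]$$

is finite over $X$. The vector field $\xi$ lifts to $X'$, and so does its local flow. The points of $X$ over which $X'$ is not étale thus form a proper invariant closed subset. By minimality this subset is empty.

The universal cover of $X$ is $\mathbb C\times W\times\overline W\times\mathbb C^r$, with coordinates $(x,z,u,y)$ and $t_i=e^{y_i}$. It also covers $X'$. So there is an entire function $\Psi$, invariant under a subgroup of finite index of the deck group, such that

$$H(x)=\Psi\big(x,P(x),0,p_1(x),\dots,p_r(x)\big).$$

For fixed $z$, $\Psi$ is a regular function on a finite étale cover of $\mathbb C\times\overline W\times(\mathbb C^*)^r$. It is therefore a polynomial in $x$, $u$ and $e^{\pm y_i/N}$, where $N=(\deg(X'/X))!$. By Baire's theorem and the identity theorem, the degrees are bounded independently of $z$. We get a finite sum

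$$\Psi=\sum_{n\in N^{-1}\mathbb Z^r}\ \sum_{j,\alpha}e^{n\cdot y}x^ju^\alpha\,\psi_{nj\alpha}(z)$$

with entire coefficients.

For $\lambda$ in a sublattice of finite index, $\Psi$ is invariant under a map

$$(z,u,y_i)\mapsto\big(z+\lambda,\ u+\lambda,\ y_i+\pi h_i(z,\lambda)+c_i(\lambda)\big).$$

Fix an $n$ that occurs in the sum and put $h=-\sum n_ih_i$. Comparing coefficients shows that $T_\lambda$ preserves the span of the $\psi_{nj\alpha}$. Shrink the sublattice so that $\operatorname{Im}h$ is integral, and apply Lemma 8.

By (11), $h(v_k,v_k)=0$ whenever $2k>s$. Since $h\ge0$, these $v_k$ lie in $\ker h=\ker B$. Hence $2\deg BP\le s$. The exponents $\sum n_ip_i$ and $q(BP)$, and those arising from $E(P)$, all have degree at most $s$. Thus $H\in\mathcal T_s$.

Finally, let a decomposition of order $s$ be given on an open set in $d>s$ variables. Fix all but $s+1$ of them and move the origin into the open set. This gives $H(a+\sigma)\in\mathcal R$ for some $a$. The space $\mathcal T_s$ is invariant under translations, so together with Theorem 1 we have the main result.

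**Theorem 3.** *Let $H$ be analytic on an interval or on a domain in $\mathbb C$. The following are equivalent.*

1. *For some $d>s$, the function $H(x_1+\dots+x_d)$ has a decomposition (2) with analytic factors on a nonempty open set.*
2. *The same holds for every $d$.*
3. *$H$ is the restriction of a function in $\mathcal T_s$.*

For example, the analytic solutions of

$$H(x+y+z)=\sum_{\alpha=1}^r a_\alpha(x,y)\,b_\alpha(y,z)\,c_\alpha(z,x),$$

with $r$ arbitrary and factors analytic on some open set, are exactly the linear combinations of $x^me^{ax^2+bx}(\partial^\beta\theta)(vx+w)$. In every order the solutions are entire. So the function $1/(x_1+\dots+x_d)$ has no analytic decomposition even of order $d-1$.

## 5. Tensor trains of ridge functions

A ridge function is a function of one linear form. The formulae of [1] for Hankel functions are identities between ridge functions in $d+1$ directions, and (6) has four directions. The next theorem shows that every such identity is a sum of identities with factors algebraic over $\mathcal N_{n-2}$, each multiplied by arbitrary ridge functions.

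**Theorem 4.** *Let $\ell_1,\dots,\ell_n$, $n\ge3$, be pairwise non-proportional linear forms on $\mathbb C^d$, and let $f_{kj}\in\mathcal M$ satisfy*

$$\sum_{k=1}^r\prod_{j=1}^nf_{kj}(\ell_j(x))=0.$$

*Write $f_{kj}=\sum_\alpha b_{j\alpha}c_{kj\alpha}$, where $c_{kj\alpha}\in\mathcal W_{n-2}$ and, for each $j$, the germs $b_{j\alpha}$ are linearly independent over $\mathcal W_{n-2}$. Then for all $\alpha_1,\dots,\alpha_n$*

$$\sum_{k=1}^r\prod_{j=1}^nc_{kj\alpha_j}(\ell_j(x))=0,$$

*and all factors here are algebraic over $\mathcal N_{n-2}$.*

*Proof.* Write $\ell^*\mathcal M$ for the field of germs $f(\ell)$, and let $E$ be generated by $\ell_2^*\mathcal M,\dots,\ell_n^*\mathcal M$. Suppose $f(\ell_1)\in E$. Choose vectors $v_j$ with $\ell_1(v_j)=1$ and $\ell_j(v_j)=0$. Substitute $x=a+\sum_{j\ge2}y_jv_j$, where $a\in\ker\ell_1$ is small and generic, so that denominators do not vanish identically. This expresses $f(y_2+\dots+y_n)$ rationally through functions that each omit a variable. Hence $f\in\mathcal W_{n-2}$.

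Apply Lemma 1 to the derivations along $\ker\ell_1$. The fields $\ell_1^*\mathcal M$ and $E$ are linearly disjoint over their intersection, which lies in $\ell_1^*\mathcal W_{n-2}$. So the $b_{1\alpha}(\ell_1)$ remain independent over $E\cdot\ell_1^*\mathcal W_{n-2}$, and their coefficients in the identity vanish. Repeat this for $j=2,\dots,n$. The last statement is Theorem 2. ∎

For $n\ge4$ the index $n-2$ cannot be lowered in general. In the plane there is a relation $\sum c_j\ell_j^{n-2}=0$ with all $c_j\ne0$, so $\prod_j\exp(c_j\ell_j^{n-2})=1$. But $e^{cx^k}\notin\mathcal W_{k-1}$ for $c\neq0$ and $k\ge2$. Otherwise the nonzero horizontal form $\mathrm d\log e^{cx^k}-c\,\mathrm d(x^k)$, of weight $k$, would contradict Lemmas 1 and 2.

**Corollary 1.** *Let $F=G_1(\ell_1(x))\cdots G_m(\ell_m(x))$ be a tensor train with analytic cores on a box or polydisc, where no $\ell_j$ is a multiple of a coordinate. If $F$ also has a finite FTT decomposition (1), then all its univariate slices belong to $\mathcal T_m$. In particular, the cores in (1) can be chosen with entries in $\mathcal T_m$.*

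*Proof.* Write $F=\sum_au_a(x_1)V_a(x')$ with both families analytic and linearly independent, where $x'=(x_2,\dots,x_d)$. Near a given point, some square matrix of derivatives of the $V_a$ is invertible. So each $u_a(x_1)$ is a combination of derivatives of $F$, with coefficients depending only on $x'$.

Let $v_0$ be the first coordinate vector. For $j\ge1$ choose $v_j\in\ker\ell_j$ with first coordinate $1$. Substituting $x=x^0+\sum_{j=0}^my_jv_j$ gives a decomposition of order $m$ for $u_a(x^0_1+y_0+\dots+y_m)$. By Theorem 3, $u_a\in\mathcal T_m$. The other variables are treated in the same way, and $F$ lies in the tensor product of the spans of its slices. ∎

Taking $x+y$ and $x-y$ as coordinates, we see in particular that nonzero analytic solutions $f,g$ of (6) lie in $\mathcal T_2$ for every $r$.

## 6. Conclusion

The polynomials and sines of [1] belong to the first of the spaces $\mathcal T_1\subset\mathcal T_2\subset\cdots$. The space $\mathcal T_s$ consists of exactly those analytic functions of a sum that a finite network with analytic cores in $s$ variables can represent locally. Formula (7) supplies the representations. Allowing division and algebraic operations enlarges the class to the functions algebraic over $\mathcal N_s$, and these govern all polynomial identities between analytic ridge functions. The results concern exact decompositions. We do not bound the genus in terms of the number of terms, and we do not treat approximate decompositions.
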